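# Coherent Learning from Imprecise Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when posteriors that cohere with an imprecise sampling model can converge to the true value of a parameter. All variables have finitely many values, and lower prior probabilities and lower likelihoods are positive. When the sampling model is the natural extension of the judgement that, given the parameter, past measurements are irrelevant to the next one, the best rate of convergence over *all* coherent posteriors is obtained from an optimization problem that involves a single measurement. For this model a necessary and sufficient condition for consistency is derived. The condition is strictly stronger than identifiability, and it can hold when the usual posterior bounds diverge. Upper bounds on the rate are also derived for Walley's independence and for type-1 products. They show that, for disjoint contamination neighborhoods of densities with bounded ratios, every coherent posterior becomes vacuous if measurements are recorded finely enough, even when the data are uncontaminated.

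**Keywords.** Credal sets, coherence, imprecise likelihoods, posterior consistency, contamination models.

## 1 Introduction

Posterior bounds computed from imprecise likelihoods can deteriorate as data accumulate. Cozman [5, Theorem 4] proved that, if the likelihood intervals of all parameter values overlap at every outcome, then independent measurements drive every posterior upper probability to one. This can happen even though relative frequencies reveal the parameter.

That result concerns the largest joint credal set compatible with the assessments, where the most favorable likelihood for one parameter value may be combined with the least favorable likelihoods for the others. Coherence does not force this choice. Many smaller joint credal sets reproduce the same prior and the same sampling model, and they have sharper posteriors. This paper asks whether *any* coherent posterior can learn from a given imprecise sampling model, and how fast.

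The setting, with finite variables and positive lower probabilities, is described in Section 2. Sections 3 and 4 answer the question for the sequential model, where the only judgement is that past measurements are irrelevant to the next one given the parameter. Theorem 1 gives the optimal rate for an arbitrary hypothesis, and Theorem 2 characterizes the models that admit a consistent posterior.

Section 5 derives an upper bound on the rate that also holds under Walley's independence and for type-1 products. Section 6 applies the bound to contamination neighborhoods. There the divergence is avoidable up to a critical resolution of the measurements in a simple example, and is shared by all coherent posteriors beyond that resolution.

## 2 Credal sets, sampling models and coherent posteriors

A *credal set* is a nonempty closed convex set of probability measures; the weak topology is used for measures on sequences. The parameter $\Theta$ has $N\ge2$ values, and the measurements $X_1,X_2,\dots$ take values in a finite set $\mathcal X$ with at least two elements.

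The assessments are a prior credal set $K(\Theta)$ and, for each $\theta$, a credal set $K_\theta$ on $\mathcal X$. The lower and upper expectations of $K_\theta$ are $\underline E_\theta$ and $\overline E_\theta$, and its lower and upper likelihoods are
$$L_\theta(x)=\min_{p\in K_\theta}p(x),\qquad U_\theta(x)=\max_{p\in K_\theta}p(x).$$
It is assumed throughout that $L_\theta(x)\ge\ell>0$ and $\underline P(\Theta=\theta)\ge\kappa>0$ for all $\theta$ and $x$.

A *history* is a finite string $h$ of outcomes. The symbol $P(h)$ denotes the probability that the sequence starts with $h$, and $X^n=(X_1,\dots,X_n)$. A measure on sequences *obeys* a credal set $R$ on $\mathcal X$ if the distribution of the next measurement, given any history of positive probability, lies in $R$.

There are three standard ways to build a credal set $M_\theta$ for the whole sequence given $\theta$.

- **The sequential model** contains all measures that obey $K_\theta$.
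- **The independent model** contains all measures for which the distribution of each $X_k$, given finitely many other measurements, lies in $K_\theta$. This is the natural extension under Walley's independence [17, Chapter 9].
- **The type-1 model** is the closed convex hull of the products $p_1\times p_2\times\cdots$ with $p_k\in K_\theta$.

Each of these contains the next. A *sampling model* is any collection of credal sets $M_\theta$ lying between the type-1 and the sequential models.

**Definition 1** *An* extension *of a prior and a sampling model is a joint credal set whose marginal on $\Theta$ is $K(\Theta)$ and whose conditional credal set given $\theta$ is $M_\theta$, for every $\theta$. The posteriors obtained from an extension by Bayes rule are called* coherent.

The terminology follows Walley's lower envelope theorem: on finite spaces with positive lower probabilities, conditional assessments are coherent exactly when one joint credal set induces all of them [17, Section 8.1].

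An element of an extension is written $(\pi,(P_\theta))$, with $\pi\in K(\Theta)$ and $P_\theta\in M_\theta$. The *largest* extension contains all such combinations. A general extension must use every member of every $M_\theta$, but is free to choose the measures that accompany it.

Given an extension, a nonempty set $S$ of parameter values and a value $t\notin S$, define the *lower odds*
$$O_{S,t}(h)=\min\frac{\sum_{\theta\in S}\pi(\theta)P_\theta(h)}{\pi(t)P_t(h)},\tag{1}$$
with the minimum taken over the extension. Write $O_{\theta,t}$ when $S=\{\theta\}$. The following facts are immediate:

- $n^{-1}\log O_{S,t}(X^n)$ is uniformly bounded.
- $\underline P(S|X^n)\to1$ if and only if $O_{S,t}(X^n)\to\infty$ for all $t\notin S$.
- $\overline P(t|h)\le1/(1+O_{S,t}(h))$, with equality if $S$ contains all values other than $t$.

Earlier work on learning with uncertain likelihoods either analyzes a given family of joint measures [1, 5, 14], or changes the updating rule so that some measures are discarded after the data are seen [4, 6]. Dilation [15] is a related loss of precision, and the standard alternative rules can incur sure loss [7]. Here Bayes rule and all assessments are retained, and the optimization runs over extensions.

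The frequentist benchmark is also known. Disjoint credal sets can be tested against each other with exponentially small errors, even in the sequential model [2], and Huber gave minimax tests for contamination neighborhoods [9].

The proofs repeatedly use the *strong law for martingales*: for uniformly bounded adapted variables $\xi_k$, the averages of $\xi_k-E[\xi_k|X^{k-1}]$ tend to zero almost surely.

## 3 The optimal rate of convergence

Fix $S$ and $t\notin S$. Let $\lambda$ be a probability vector on $S$, and let $w$ be a positive function on $\mathcal X$.

**Definition 2** *The pair $(\lambda,w)$ is* feasible for *$j\in S\cup\{t\}$ if every $p_j\in K_j$ can be completed to a collection $p_\theta\in K_\theta$, $\theta\in S\cup\{t\}$, such that*
$$\prod_{\theta\in S}p_\theta(x)^{\lambda_\theta}\ \ge\ w(x)\,p_t(x)\qquad\text{for all }x.\tag{2}$$
*For a credal set $R$ on $\mathcal X$, define*
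$$\gamma_j(S,t,R)=\max_{(\lambda,w)\text{ feasible for }j}\ \min_{r\in R}E_r[\log w],\qquad \gamma(S,t,R)=\min_{j\in S\cup\{t\}}\gamma_j(S,t,R).$$

A feasible $w$ is at most $1/\ell$, and it stays feasible when replaced by $\max(w,\ell)$. The maximum is therefore attained, by compactness. The collections that satisfy (2) form a convex set, so it is enough to check the extreme points of $K_j$. For finitely generated credal sets, $\gamma$ is thus obtained from finitely many finite-dimensional programs.

The set $R$ describes how the data are actually generated. The main cases are $R=K_\theta$ and $R=\{r\}$.

**Theorem 1** *Consider the sequential model.*

*(a) For every extension, every $S$, every $t\notin S$ and every credal set $R$, there is a measure obeying $R$ under which, almost surely,*
$$\liminf_n\ n^{-1}\log O_{S,t}(X^n)\le\gamma(S,t,R).$$

*(b) Let $R_1,\dots,R_m$ be pairwise disjoint credal sets, and let $S_1,\dots,S_m$ be nonempty proper sets of parameter values. There is a single extension such that, for every $i$, every $t\notin S_i$ and every measure obeying $R_i$, almost surely,*
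$$\liminf_n\ n^{-1}\log O_{S_i,t}(X^n)\ge\gamma(S_i,t,R_i).$$
*When $m=1$, part (b) also holds for the type-1 model.*

One extension is therefore optimal for all these comparisons at once. The proof of (a) needs a dual description of infeasibility.

**Lemma 1** *Suppose all $\lambda_\theta$ are positive and $(\lambda,w)$ is not feasible for $j$. Then there are $p\in K_j$ and functions $u_\theta\ge0$, $\theta\in S$, such that, with $A_j=\{p\}$ and $A_\theta=K_\theta$ for $\theta\ne j$,*
$$E_q[u_\theta]\le1\quad(\theta\in S,\ q\in A_\theta),\qquad E_q\Big[w\prod_{\theta\in S}u_\theta^{\lambda_\theta}\Big]>1\quad(q\in A_t).\tag{3}$$

Proof. Take $p\in K_j$ that cannot be completed. Let $Z$ be the set of functions $z$ such that $z\le\prod_{\theta\in S}p_\theta^{\lambda_\theta}$ for some $p_\theta\in A_\theta$. This set is closed, and it is convex because geometric means are concave. It is disjoint from the compact convex set $\{wq:q\in A_t\}$. Hence there is a nonzero function $u$ with
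$$c:=\sup_{z\in Z}\sum_xu(x)z(x)<\min_{q\in A_t}E_q[wu].$$
As $Z$ is closed under decreasing any coordinate, $u\ge0$. So $c>0$, and the supremum is attained at some $z^*=\prod_\theta(p^*_\theta)^{\lambda_\theta}$.

Put $u_\theta=uz^*/(c\,p_\theta^*)$. If $p^*_\theta$ is moved towards $q\in A_\theta$, the derivative of the objective is $\lambda_\theta c\,(E_q[u_\theta]-1)$, which cannot be positive. This gives the first inequality in (3). The second follows from $\prod_\theta u_\theta^{\lambda_\theta}=u/c$. ∎

The other ingredient is the regret bound for exponential weights [3, Theorem 2.2]. Suppose the numbers $a_{k,\theta}$, for $1\le k\le n$ and $\theta\in S$, lie in an interval of length $b$. Let the probability vectors $\lambda_k$ be given by $\lambda_{k,\theta}\propto\exp(-n^{-1/2}\sum_{i<k}a_{i,\theta})$. Then
$$\sum_k\sum_\theta\lambda_{k,\theta}a_{k,\theta}\le\min_\theta\sum_ka_{k,\theta}+\sqrt n\,\big(\log|S|+b^2/8\big).\tag{4}$$
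The use of such weights to control several sums at once is borrowed from approachability theory [3, Chapter 7]. The backward recursion below is the usual one for lower expectations of processes [16].

**Proof of Theorem 1(a).** Write $O=O_{S,t}$, and take $j$ with $\gamma_j=\gamma$. Fix a history $h$, an integer $n$ and $\delta\in(0,1)$. For strings $g$ of length at most $n$, define
$$F(g)=\log O(hg)\quad\text{if }|g|=n,\qquad F(g)=\min_{r\in R}\sum_xr(x)F(gx)\quad\text{if }|g|<n.$$
Continuing from $h$ with the minimizing distributions makes the expected value of $\log O$, after $n$ further measurements, equal to $F(\emptyset)$. The main step is the bound
$$F(\emptyset)\le n\big(\gamma+\delta-\log(1-\delta)\big)+c_\delta\sqrt n-\log\big(\kappa\ell^{|h|}\big),\tag{5}$$
where $c_\delta=\log N+\log^2(\delta\ell)/8$.

For $|g|<n$, put $w_g(x)=\exp(F(gx)-F(g)+\gamma+\delta)$. Then $\min_{r\in R}E_r[\log w_g]=\gamma+\delta$, so $(\lambda,w_g)$ is infeasible for $j$, whatever $\lambda$ is.

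Define numbers $V_\theta(g)$, for $\theta\in S$, and $G(g)$ recursively, starting from one at the empty string. At $g$, take $\lambda_{g,\theta}\propto V_\theta(g)^{-1/\sqrt n}$. Apply Lemma 1 to $(\lambda_g,w_g)$ to obtain $p_g\in K_j$ and functions $u_{g,\theta}$. Set
$$v_{g,\theta}=(1-\delta)u_{g,\theta}+\delta,\qquad V_\theta(gx)=V_\theta(g)\,v_{g,\theta}(x),\qquad G(gx)=G(g)\prod_{\theta\in S}v_{g,\theta}(x)^{\lambda_{g,\theta}}.$$
By (3), $\delta\le v_{g,\theta}\le1/\ell$. Apply (4) to the values of $\log v$ along any string $g$ of length $n$. The result is
$$G(g)\le e^{c_\delta\sqrt n}\,V_\theta(g)\qquad\text{for all }\theta\in S.\tag{6}$$

The sequential model contains a measure $P_j$ whose next-step distribution after $hg$ is $p_g$, for every $|g|<n$. The extension contains an element $(\pi,(P_\theta))$ with this $P_j$. Applying (3) one measurement at a time gives
$$\sum_{|g|=n}P_\theta(g|h)V_\theta(g)\le1\quad(\theta\in S),\qquad\sum_{|g|=n}P_t(g|h)G(g)W(g)\ge(1-\delta)^n.\tag{7}$$
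Here $W(g)$ is the product of the values of $w$ along $g$, which telescopes to
$$W(g)=O(hg)\,e^{n(\gamma+\delta)-F(\emptyset)}.$$
By (1),
$$O(hg)\,\pi(t)P_t(h)P_t(g|h)\le\sum_{\theta\in S}\pi(\theta)P_\theta(h)P_\theta(g|h).$$
Multiply by $G(g)$, sum over $g$, and use (6) and (7):
$$\kappa\ell^{|h|}(1-\delta)^ne^{F(\emptyset)-n(\gamma+\delta)}\le e^{c_\delta\sqrt n}.$$
This is (5).

Taking $\delta$ small and then $n$ large in (5), block after block, produces times $n_1<n_2<\cdots$ and a measure obeying $R$ such that
$$E\big[n_{k+1}^{-1}\log O(X^{n_{k+1}})\,\big|\,X^{n_k}\big]\le\gamma+1/k.$$
Let $Y=\liminf_n n^{-1}\log O(X^n)$, a bounded variable. Fatou's lemma gives $E[Y|X^{n_k}]\le\gamma$ for every $k$. These conditional expectations converge to $Y$ almost surely, so $Y\le\gamma$ almost surely. ∎

**Proof of Theorem 1(b).** For each $i$, each $t\notin S_i$ and each $j\in S_i\cup\{t\}$, choose a pair $(\lambda^{itj},w^{itj})$ that attains $\gamma_j(S_i,t,R_i)$. For each $p\in K_j$, choose a completion $(T^{itj}_\theta(p))_\theta$ that satisfies (2); in particular $T_j^{itj}(p)=p$. For $j\notin S_i\cup\{t\}$, reuse the pair and one fixed completion chosen for $j=t$, regardless of $p$. In all cases,
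$$\min_{r\in R_i}E_r[\log w^{itj}]\ge\gamma(S_i,t,R_i).\tag{8}$$

Let $i(h)$ be the index of a set $R_i$ closest to the empirical distribution of $h$, with $i(\emptyset)=1$. Let $f$ range over the maps that assign to each $i$ a value $f(i)\notin S_i$. There are at most $N^m$ such maps.

Take any $j$ and any $P\in M_j$, with next-step distributions $p_h$. For each $\theta$, let $P^f_\theta$ be the measure whose next-step distribution after $h$, with $i=i(h)$, is
$$T_\theta^{\,i,f(i),j}(p_h)\quad\text{if }\theta\in S_i,\qquad T_\theta^{\,i,\theta,j}(p_h)\quad\text{if }\theta\notin S_i.$$
Let $P_\theta$ be the average of $P_\theta^f$ over $f$. Then $P_\theta\in M_\theta$ and $P_j=P$.

Take the closed convex hull of all the elements $(\pi,(P_\theta))$ so obtained, as $\pi\in K(\Theta)$, $j$ and $P$ vary. This set lies inside the largest extension, and it uses every prior and every member of every $M_j$. So it is an extension.

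Suppose the data obey $R_i$. By the strong law, the distance from the empirical distribution to $R_i$ tends to zero. The sets $R_1,\dots,R_m$ are compact and disjoint, so almost surely there is $n_0$ with $i(X^n)=i$ for all $n\ge n_0$.

Fix $t\notin S_i$ and a map $f$ with $f(i)=t$. Consider a generating element built from $j$. For $\theta\in S_i$, the average satisfies $P_\theta\ge N^{-m}P^f_\theta$. After time $n_0$, all the measures averaged in $P_t$ have the same next-step distributions along the data, so $P_t(X^n)\le\ell^{-n_0}P_t^f(X^n)$. Writing $\lambda=\lambda^{itj}$ and using (2),
$$\frac{\sum_{\theta\in S_i}\pi(\theta)P_\theta(X^n)}{\pi(t)P_t(X^n)}\ \ge\ \kappa\,\frac{\prod_{\theta\in S_i}P_\theta(X^n)^{\lambda_\theta}}{P_t(X^n)}\ \ge\ \kappa N^{-m}\ell^{2n_0}\min_{j'}\prod_{k=n_0+1}^nw^{itj'}(X_k).$$
The last bound is the same for all generating elements. It is a linear constraint on the joint measure, so it holds throughout the extension. The strong law and (8) give the result.

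If $m=1$, apply the construction only to product measures $P$. Every $P_\theta^f$ is then a product measure, and the result is an extension of the type-1 model. ∎

## 4 Consistent posteriors

Call an extension *consistent* if, for every $\theta$, $\underline P(\theta|X^n)\to1$ almost surely under every measure in $M_\theta$. No rate is required. Theorem 1 does not decide consistency when $\gamma=0$; the next result covers that case too.

**Theorem 2** *The sequential model has a consistent extension if and only if, for all $\theta\ne t$, there are positive functions $w$ and $w'$ with $\underline E_\theta[\log w]>0$ and $\underline E_\theta[\log w']>0$ such that*
$$\overline E_t[wu]\le\overline E_\theta[u]\quad\text{and}\quad\underline E_t[w'u]\le\underline E_\theta[u]\qquad\text{for all }u\ge0.\tag{9}$$
*In that case there is a consistent extension whose posteriors converge exponentially fast.*

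The proof of necessity bounds the lower odds by a product of one-step factors. It is patterned on the Snell envelope arguments that bound sequential tests by supermartingales, as in [13].

Proof. For $S=\{\theta\}$ the vector $\lambda$ plays no role. The first inequality in (9) says that $w$ is feasible for $t$, and the second that $w'$ is feasible for $\theta$. Indeed, feasibility implies these inequalities directly, and Lemma 1 gives the converses. So the condition states that $\gamma(\{\theta\},t,K_\theta)>0$ for all $\theta\ne t$.

Suppose the condition holds. Taking $u=1$ and using Jensen's inequality gives $E_r[\log w]\le0$ for $r\in K_t$. Hence the sets $K_\theta$ are pairwise disjoint, and Theorem 1(b) applies to the pairs $(K_\theta,\{\theta\})$.

Suppose instead that $\gamma_j(\{\theta\},t,K_\theta)\le0$ for some $\theta\neq t$ and $j\in\{\theta,t\}$. Let $j'$ be the other of these two values. Fix any extension and write $O=O_{\theta,t}$. Say that a number $v>0$ *covers* a history $h$ if, for every $P_j\in M_j$, there is $P_{j'}\in M_{j'}$ with
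$$O(hg)P_t(g)\le vP_\theta(g)\qquad\text{for all strings }g.$$
Let $V(h)$ be the infimum of the numbers that cover $h$. The empty string $g$ gives $V(h)\ge O(h)$. Definition 1 gives $V(\emptyset)\le1/\kappa$.

Let $v$ cover $h$, let $p\in K_j$, and take numbers $0<v_x<V(hx)$. For each $x$, choose $P_j^x\in M_j$ witnessing that $v_x$ does not cover $hx$. Let $P_j$ start with $p$ and continue with $P_j^x$ after the first outcome $x$. This measure belongs to the sequential model, so it has a partner $P_{j'}$ as in the definition of covering.

Let $p_\theta$ and $p_t$ be the first-step distributions of these two measures; one of them is $p$. Then
$$O(hxg)P_t(g|x)\le v\,\frac{p_\theta(x)}{p_t(x)}\,P_\theta(g|x)\qquad\text{for all }g.$$
Since $P_{j'}(\cdot|x)\in M_{j'}$, the choice of $P_j^x$ forces $vp_\theta(x)>v_xp_t(x)$ for every $x$. In particular $V(hx)\le v/\ell$, so $V$ is finite everywhere by induction.

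Now let $v\downarrow V(h)$ and $v_x\uparrow V(hx)$. By compactness of $K_{j'}$, the function $x\mapsto V(hx)/V(h)$ is feasible for $j$. So is $w_h(x)=\max(V(hx)/V(h),\ell)$.

As $\gamma_j\le0$, there is $r_h\in K_\theta$ with $E_{r_h}[\log w_h]\le0$. The measure with next-step distributions $r_h$ belongs to $M_\theta$. Under it,
$$Z_n=\sum_{k\le n}\log w_{X^{k-1}}(X_k)$$
is a supermartingale with bounded increments, and $\log O(X^n)\le Z_n-\log\kappa$.

Stopped when it first falls below a given level, $Z_n$ is bounded below and therefore converges. It follows that $Z_n\to+\infty$ has probability zero. So does the event $\underline P(\theta|X^n)\to1$. ∎

For precise likelihoods, $w=w'=p_\theta/p_t$ is optimal, the rate is the Kullback–Leibler divergence, and Theorem 2 reduces to identifiability. For credal sets, identifiability is not enough.

**Example 1** *Take binary measurements, with $P(X=1|\theta)\in[0.1,0.5]$ and $P(X=1|t)=0.6$. The function with $w(1)=5/6$ and $w(0)=5/4$ meets the first requirement of Theorem 2. However, indicator functions $u$ in (9) force $w'(1)\le1/6$ and $w'(0)\le5/4$, so $\underline E_\theta[\log w']\le\frac12\log(5/24)<0$. The two intervals are disjoint, yet the sequential model has no consistent extension.*

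## 5 Independent measurements and splittings of the data

The negative results above use measures that adapt to the past, and these need not belong to the independent or type-1 models. This section derives a bound that uses only product measures. The data are now independent and identically distributed (i.i.d.) with distribution $r$.

Write $D(s\|p)=\sum_xs(x)\log(s(x)/p(x))$ and $D(s\|K_\theta)=\min_{p\in K_\theta}D(s\|p)$. A *splitting* of $r$ is a representation $r=\sum_y\mu_ys_y$ as a finite mixture of distributions. The *cost* of $\theta$ for a splitting is
$$C_\theta=\sum_y\mu_yD(s_y\|K_\theta).$$
A value of minimum cost is a maximum likelihood estimate when the sample is divided into groups with frequencies $s_y$, each fitted by its own member of $K_\theta$. Such estimates can be wrong, as in the incidental parameter problem [11]; Cheng [4] noted this effect for maximum likelihood updating. The next theorem shows that these estimates constrain every coherent posterior.

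**Theorem 3** *Consider any extension of any sampling model, and i.i.d. data with distribution $r$. For every $S$ and $t\notin S$, almost surely,*
$$\limsup_n\ n^{-1}\log O_{S,t}(X^n)\ \le\ \min_{\text{splittings of }r}\Big(C_t-\min_{\theta\in S}C_\theta\Big)\ =\ \gamma_t(S,t,\{r\}).\tag{10}$$
*In particular, if $t$ is the unique value of minimum cost for some splitting, then $\overline P(t|X^n)\to1$ almost surely.*

Proof. Fix a splitting, and let $q_y\in K_t$ attain $D(s_y\|K_t)$. Fix a sequence of labels $y_1,y_2,\dots$ with limiting frequencies $\mu_y$. The extension contains an element with $P_t=q_{y_1}\times q_{y_2}\times\cdots$.

Draw the data from $s_{y_1}\times s_{y_2}\times\cdots$. Because $P_\theta$ obeys $K_\theta$, the $k$th increment of $\log(P_\theta(X^n)/P_t(X^n))$ has conditional mean at most $D(s_{y_k}\|K_t)-D(s_{y_k}\|K_\theta)$. By the strong law and (1), almost surely,
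$$\limsup_n n^{-1}\log O_{S,t}(X^n)\le C_t-\min_{\theta\in S}C_\theta.$$
This event depends only on the data. If the labels are drawn i.i.d. from $\mu$, the data become i.i.d. with distribution $r$, and the event still has probability one by Fubini's theorem.

It remains to identify the minimum and to show that it is attained. Fix $\lambda$, $w$ and $p_t$. The expression
$$E_s\Big[\sum_{\theta\in S}\lambda_\theta\log p_\theta-\log p_t-\log w\Big]$$
is concave in $(p_\theta)_{\theta\in S}$ and linear in the distribution $s$. By the minimax theorem, a completion satisfying (2) exists exactly when, for each $s$, some completion makes this expression nonnegative. Hence $(\lambda,w)$ is feasible for $t$ exactly when
$$E_s[\log w]\le H_\lambda(s):=D(s\|K_t)-\sum_{\theta\in S}\lambda_\theta D(s\|K_\theta)\qquad\text{for all }s.$$

The largest value of $E_r[\log w]$ is therefore the convex envelope of the continuous function $H_\lambda$ at $r$. This equals $\min_\mu\int H_\lambda\,d\mu$, where $\mu$ ranges over probability measures on the simplex with mean $r$.

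The integral is bilinear in $(\lambda,\mu)$, so the maximum over $\lambda$ and the minimum over $\mu$ can be exchanged. By Carathéodory's theorem, a minimizing $\mu$ can be replaced by a finitely supported one with the same mean and the same costs. This proves (10). The last assertion follows by taking $S$ to be all values other than $t$. ∎

When the data are compatible with several parameter values, the bound determines exactly which values can be discarded at an exponential rate. Let $S(r)$ be the set of values that have minimum cost for at least one splitting of $r$.

**Theorem 4** *Consider the type-1 or the sequential model, and i.i.d. data whose distribution $r$ belongs to at least two of the sets $K_\theta$. There is an extension in which, almost surely, $\overline P(t|X^n)\to0$ exponentially fast for all $t\notin S(r)$. In every extension, $n^{-1}\log\overline P(t|X^n)\to0$ almost surely for all $t\in S(r)$.*

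Proof. The second statement follows from (10), with $S$ consisting of all values other than $t$.

For the first, put $S=S(r)$ and take $t\notin S$; there is nothing to prove if no such $t$ exists. The trivial splitting shows that $S$ contains every $\theta$ with $r\in K_\theta$. In particular $r\notin K_t$.

For the splitting that attains the minimum in (10), the smallest cost is attained in $S$ and not at $t$. So $\gamma_t(S,t,\{r\})>0$.

For $j\in S$, choose $\theta\ne j$ with $r\in K_\theta$, and fix $q\in K_t$. Concentrate $\lambda$ on $\theta$, and take $p_\theta=r$, $p_t=q$ and $w=r/q$. Then (2) holds whatever $p_j$ is, so $\gamma_j(S,t,\{r\})\ge D(r\|q)>0$. Theorem 1(b), with $m=1$, completes the proof. ∎

## 6 Contamination neighborhoods

Huber's gross-error model [8] takes
$$K_\theta=\{(1-\epsilon)p_\theta+\epsilon\nu:\ \nu\text{ any distribution on }\mathcal X\},$$
where $0<\epsilon<1$ and the nominal distributions $p_\theta$ are positive. Thus $L_\theta=(1-\epsilon)p_\theta$ and $U_\theta=L_\theta+\epsilon$.

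For i.i.d. data from $p_\theta$, the lower odds $O_{\theta,t}$ of the largest extension have rate $\Gamma_0=E_{p_\theta}[\log(L_\theta/U_t)]$. The next theorem shows that, under a mild condition, the best rate is
$$\Gamma=E_{p_\theta}[\log w^*],\qquad w^*=\min\Big(\frac{L_\theta}{L_t},\frac{U_\theta}{U_t}\Big).$$

**Theorem 5** *Let $B=\{x:p_\theta(x)>p_t(x)\}$, and suppose $\sum_{x\in B}L_\theta(x)/U_\theta(x)\ge1$. For i.i.d. data from $p_\theta$, every extension of every sampling model satisfies $\limsup_n n^{-1}\log O_{\theta,t}(X^n)\le\Gamma$ almost surely. The type-1 and sequential models have an extension for which the limit exists and equals $\Gamma$.*

Proof. Consider the extension generated by elements that use, at each step, the same contamination $\nu$ for all parameter values. Here $\nu$ may depend on time in the type-1 model, and on the history in the sequential model. The ratio $(L_\theta(x)+\epsilon\nu(x))/(L_t(x)+\epsilon\nu(x))$ is monotone in $\nu(x)\in[0,1]$, so it is at least $w^*(x)$. Therefore
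$$O_{\theta,t}(X^n)\ge\kappa\prod_{k\le n}w^*(X_k),\tag{11}$$
and the rate of this extension is at least $\Gamma$.

For the upper bound, take $z\in B$ and put
$$a_z=L_\theta(z)/U_\theta(z),\qquad \alpha_z=a_z\Big/\sum_{x\in B}a_x\ \le\ a_z.$$
Let $e_z$ be the point mass at $z$, and define $m_z=\alpha_z\,p_\theta I_{B^c}+p_\theta(z)e_z$. These measures sum to $p_\theta$, so their normalizations $s_z$ give a splitting.

Consider the concave function $\nu\mapsto\sum_xm_z(x)\log(L_\theta(x)+\epsilon\nu(x))$. At $\nu=e_z$, its partial derivatives are $\epsilon a_z/(1-\epsilon)$ at $z$, $\epsilon\alpha_z/(1-\epsilon)$ on $B^c$, and zero elsewhere. The derivative at $z$ is the largest, so $e_z$ maximizes the function over distributions $\nu$.

Hence $D(s_z\|K_\theta)=D(s_z\|L_\theta+\epsilon e_z)$, while $D(s_z\|K_t)\le D(s_z\|L_t+\epsilon e_z)$. Consequently
$$C_t-C_\theta\le\sum_{z\in B}\sum_xm_z(x)\log\frac{L_\theta(x)+\epsilon e_z(x)}{L_t(x)+\epsilon e_z(x)}=\Gamma,$$
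and Theorem 3 applies. ∎

The bound (11) does not need the condition on $B$, and it can be much better than the largest extension. Direct calculation gives
$$\Gamma\ge D(p_\theta\|p_t)-\frac{\epsilon}{1-\epsilon}\sum_{x\in B}\Big(\frac{p_\theta(x)}{p_t(x)}-1\Big),\qquad\Gamma_0=D(p_\theta\|p_t)-E_{p_\theta}\Big[\log\Big(1+\frac{\epsilon}{L_t}\Big)\Big].$$
Suppose $\mathcal X$ is fixed, nominal probabilities stay away from zero, and $\epsilon$ is small. The divergence $D(p_\theta\|p_t)$ is then of the order of the squared distance between the nominal distributions. So a coherent posterior can separate distributions at distance of order $\epsilon$, whereas the largest extension needs distance of order $\sqrt\epsilon$.

When $\epsilon$ is fixed and the number of outcomes grows, no extension avoids divergence.

**Theorem 6** *Suppose $p_\theta(x)\le\eta$ for all $\theta$ and $x$, and $D(p_t\|K_\theta)\ge d>0$ for all $\theta\ne t$. Let the data be i.i.d. with distribution $r$, where $r\ge\beta p_\theta$ for all $\theta$. If $\eta<\epsilon\beta d$, then for every extension of every sampling model, almost surely,*
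$$\overline P(\theta|X^n)\to1\quad\text{and}\quad\underline P(\theta|X^n)\to0\qquad\text{for all }\theta.$$

Proof. Fix $t$. Split $r$ into $p_t$, with weight $\beta$, and the point masses $e_x$, with weights $r(x)-\beta p_t(x)$. Since $D(e_x\|K_\theta)=-\log U_\theta(x)$, every $\theta\ne t$ satisfies
$$C_t-C_\theta\le-\beta d+\sum_x\big(r(x)-\beta p_t(x)\big)\log\frac{U_\theta(x)}{U_t(x)}\le-\beta d+\frac\eta\epsilon<0.$$
By Theorem 3, $\overline P(t|X^n)\to1$. This holds for every $t$, so all lower probabilities tend to zero. ∎

To interpret the theorem, take finitely many positive densities on the real line, with bounded ratios and disjoint $\epsilon$-contamination neighborhoods. Let the data come from one of these densities, and record them through a finite partition for which $d>0$.

Refining the partition preserves $\beta$, cannot decrease the divergences $D(p_t\|K_\theta)$, and makes $\eta$ as small as desired. So for every sufficiently fine refinement, all coherent posteriors become vacuous on uncontaminated data, although consistent tests exist. Fine resolution also drives the brittleness results of Owhadi, Scovel and Sullivan [12], which concern worst cases over given classes of priors. Theorem 6 holds even for the most favorable extension. It contrasts with the case of precise likelihoods and imprecise priors, where ambiguity fades under broad conditions [10].

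**Example 2** *Take two parameter values, $\epsilon=0.01$, and an even number $m\ge4$ of outcomes. Let $p_\theta$ spread mass $0.8$ uniformly over the first half of the outcomes and $0.2$ over the second half. Let $p_t$ do the reverse. For every $m$, the frequency of the first half identifies the parameter. The condition of Theorem 5 holds, and*
$$\Gamma_0=0.8\log\frac{1.584}{0.396+0.01m}+0.2\log\frac{0.396}{1.584+0.01m},$$
$$\Gamma=0.8\log\frac{1.584+0.01m}{0.396+0.01m}-0.2\log4.$$
*For i.i.d. data from $p_\theta$ there are three regimes.*

- *If $m\le62$, then $\Gamma_0>0$, and $\underline P(\theta|X^n)\to1$ in every extension.*
- *If $64\le m\le246$, then $\Gamma_0<0<\Gamma$. The largest extension fails, but the type-1 and sequential models have extensions with $\underline P(\theta|X^n)\to1$.*
- *If $m\ge248$, then $\Gamma<0$, so $\overline P(t|X^n)\to1$ in every extension. The trivial splitting gives $\overline P(\theta|X^n)\to1$ as well, so every coherent posterior becomes vacuous.*

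The likelihood intervals in this example overlap at every outcome once $m\ge120$, so Cozman's theorem applies to the largest extension from that point on. At $m=120$, however,
$$\underline E_\theta[\log w^*]=0.99\,\Gamma-0.01\log4>0.15.$$
By (11) and symmetry, the same assessments have a consistent extension, in both the type-1 and the sequential models.

## 7 Conclusion

The divergence of posteriors under imprecise likelihoods has two sources. One is the free combination of likelihoods across parameter values, which can be removed without changing any assessment. The other is coherence with the sampling model itself. For the sequential model, with finite variables and positive lower probabilities, the rate $\gamma$ measures exactly what can be learned once the first source is removed, and Theorem 2 decides whether this is enough for consistency.

For type-1 products, exact answers have been obtained in the settings of Theorems 4 and 5. For the independent natural extension, only the upper bounds and their consequences have been proved. A general criterion for consistency under these two models remains open.
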